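\documentclass[twocolumn,amsmath,amssymb,prl,aps]{revtex4-1}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\h}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Entanglement Capacity of Deep Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep convolutional networks are widely used to represent many-body wave functions. Their entanglement capacity has been bounded from below, up to an unspecified constant, for one interval or square at a time. In this letter, we determine it to leading order for every sub-system in every dimension. Consider a network with $L$ layers and kernels of side $K$, acting on $M$-level particles. For large depth and system size, its maximal entanglement entropy is $(1+o(1))\,\nu\log M$, where $\nu$ is the largest number of disjoint pairs of sites that straddle the partition and lie within distance $L(K-1)$. Moreover, a single network with shared weights and a constant number of channels attains this value for all partitions at once. This holds both for convolutional arithmetic circuits and for rectifier networks. In particular, $O(\sqrt N)$ parameters suffice to make every sub-system of an $N$-particle square lattice maximally entangled to leading order, and we find the sharp depth threshold at which this becomes possible.
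\end{abstract}
\maketitle

\emph{Introduction.--}
A variational representation of a many-body wave function is useful only if it can carry the entanglement of the target state. For Tensor Networks (TNs) the available entanglement is well understood. The entropy of a sub-system is bounded by a minimal cut, and random tensors of large bond dimension saturate this bound~\cite{hayden}. One would like an equally precise rule for the neural networks that now compete with TNs~\cite{carleo}.

The basic result for deep convolutional networks is due to Levine, Sharir, Cohen and Shashua~\cite{levine}, who built on Ref.~\cite{sharir}. They considered an overlapping Convolutional Arithmetic Circuit (CAC) of depth $L$ and kernel side $K$, in dimension $d=1,2$. For a cubic sub-system of side $\alpha$, their Theorem~1 gives a maximal entanglement entropy of
\begin{equation}\label{eq:old}
\Omega\left(\min\{\alpha^d,\,LK\alpha^{d-1}\}\right).
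\end{equation}
They deduced that $O(\sqrt N)$ parameters support a volume law for $N$ particles in 2D. Their argument bounds the Schmidt rank by pairing sites across the given boundary. It does not determine the constant, treat general sub-systems, or give one state with high entropy across all partitions.

Related results cover other aspects of the problem. Restricted Boltzmann machines (RBMs) with $O(N)$ parameters can be maximally entangled on contiguous regions~\cite{deng}, and general feed-forward networks can simulate efficiently contractible TNs~\cite{ssc}. Without architectural constraints, there are efficiently computable states whose entropy has a prescribed order across all cuts~\cite{aaronson}. Upper bounds are known in terms of connectivity~\cite{chen,jia} and of the number of non-linear operations~\cite{paul}. For a single fixed cut, the capacity of a polynomial decoder with unrestricted encoders was recently found exactly~\cite{wang}.

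In this letter, we replace Eq.~\eqref{eq:old} by an asymptotic equality, valid for every sub-system in every dimension. The role of the minimal cut is played by a maximum matching. Our main result is that one network of constant width attains the matching bound on all $2^N$ partitions together (Theorem~\ref{thm:main}). The local dimension stays fixed, so the result applies to qubits. It also covers convolutional neural networks (CNNs) with the usual rectifier (ReLU) activation.

\emph{Entanglement capacity of convolutional networks.--}
We place $N=n^d$ particles on $\Lambda=\{1,\ldots,n\}^d$, with basis labels $s_x\in\{0,\ldots,M-1\}$, $M\geq2$. Distances are measured in the maximum norm $\|\cdot\|$, and logarithms are natural. The network input $\h^0_x$ at site $x$ is the standard basis vector of $\mathbb{R}^M$ indexed by $s_x$. Each of the $L$ layers has stride one, a centered kernel of side $K=2k+1\geq3$, and $r$ real channels. We call $r$ the width. All layers are zero padded, meaning that $\h^l_x=0$ for $x\notin\Lambda$.

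An overlapping CAC with global product pooling computes the amplitude $\psi(s)$ by
\begin{equation}\label{eq:cac}
\begin{aligned}
\h^l_x&=\bigodot_{\|v\|\leq k}\left(W^{l,v}\h^{l-1}_{x+v}+\mathbf b^{l,v}\right),\\
\psi(s)&=\sum_{c=1}^r a_c\prod_{x\in\Lambda}h^L_{x,c},
\end{aligned}
\end{equation}
where $\odot$ is the entry-wise product. The biases are those of Ref.~\cite{sharir}. Without them the padding would force $\psi=0$. A CNN computes
\begin{equation}\label{eq:cnn}
\begin{aligned}
\h^l_x&=\mathrm{ReLU}\Big(\mathbf b^l+\sum_{\|v\|\leq k}W^{l,v}\h^{l-1}_{x+v}\Big),\\
\psi(s)&=\exp\Big(\sum_{c=1}^r a_c\sum_{x\in\Lambda}h^L_{x,c}\Big).
\end{aligned}
\end{equation}
All parameters are real, except for the $a_c$ in Eq.~\eqref{eq:cnn}, which are complex. No parameter depends on $x$, so at fixed width there are $O(LK^d)$ of them.

For $A\subseteq\Lambda$ and $B=\Lambda\setminus A$, let $S_A(\psi)$ be the von Neumann entropy of the normalized state reduced to $A$. Two sites can influence a common last-layer unit only if their distance is at most
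\[
R=L(K-1).
\]
Let $\nu_R(A)$ be the largest number of disjoint pairs $(x,y)$ with $x\in A$, $y\in B$ and $\|x-y\|\leq R$. The conditioning argument used for RBMs in Ref.~\cite{chen} (see also Ref.~\cite{jia}) shows that this number limits the entanglement:

\begin{claim}\label{cl:upper} (Proof in Appendix A)\\
Every non-zero state of the form \eqref{eq:cac} or \eqref{eq:cnn} satisfies, for all $A\subseteq\Lambda$,
\[
S_A(\psi)\leq\nu_R(A)\left(\log M+R^{-d}\log r\right).
\]
\end{claim}

To attain this bound for a given $A$, one would place a maximally entangled pair on each edge of a maximum matching. A convolutional network has too few parameters to describe an arbitrary matching, and it treats all sites in the bulk alike. Different partitions also call for different matchings. We show that none of these obstacles affects the leading order:

\begin{theorem}\label{thm:main} (Proof in Appendices B--D)\\
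For all $d\geq1$ and $M\geq2$ there are constants $r_0=r_0(d)$ and $C=C(d,M)$ with the following property. Let $0<\eps\leq1/2$, $r\geq r_0$ and
\begin{equation}\label{eq:cond}
\min\{L,n\}\geq\left(\eps^{-1}\log K\right)^C.
\end{equation}
Then each of the architectures \eqref{eq:cac} and \eqref{eq:cnn} has one setting of its parameters for which
\[
S_A(\psi)\geq(1-\eps)\,\nu_R(A)\log M\quad\text{for all }A\subseteq\Lambda .
\]
\end{theorem}

For fixed $K$ and $r\geq r_0$, the entanglement capacity of every partition is therefore $\nu_R(A)\log M$, with relative error $O(\min\{L,n\}^{-1/C})$. There is no additive error, so the statement is equally sharp for one site and for half of the lattice. The system may be arbitrarily large compared with the receptive field. Additional channels do not change the leading term as long as $\log r=o(R^d)$.

The proof makes the state carry its own randomness. We first define a random state, in which the lattice is split into small groups of widely scattered sites, coupled by random signs. For each fixed partition its average entropy is close to the bound. We then superpose all realizations, and write the random seed of each on a sparse set of spins whose location is itself random. Measuring a few spins reveals the seed, and such a measurement cannot increase the average entanglement. The superposition thus inherits the average entropy on every partition, and no union bound is needed. The written seed also tells each site where it lies within its group, which allows shared weights to compute the amplitudes.

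\emph{Volume laws for cubes and for arbitrary sub-systems.--}
Evaluating $\nu_R$ on a cube gives the sharp form of Eq.~\eqref{eq:old}. We write $u_+=\max\{u,0\}$.

\begin{corollary}\label{cor:cube} (Proof in Appendix A)\\
Fix $d$, $M$, $K$ and $r\geq r_0$, and let $L\to\infty$. If $A$ is a cube of side $\alpha$ whose $R$-neighborhood lies in $\Lambda$, its maximal entanglement entropy is
\[
(1+o(1))\left[\alpha^d-(\alpha-2R)_+^d\right]\log M,
\]
uniformly in $\alpha$ and $n$.
\end{corollary}

Thus the volume law holds with the largest possible coefficient up to $\alpha=2L(K-1)$. For much larger cubes it crosses over to the area law $2dL(K-1)\alpha^{d-1}\log M$.

A Haar-random state has nearly maximal entropy on sub-systems of every shape~\cite{page}. Theorem~\ref{thm:main} identifies the depth at which a convolutional network can do the same:

\begin{corollary}\label{cor:page} (Proof in Appendix A)\\
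Fix $d$, $M$, $K$ and $r\geq r_0$, and let $N\to\infty$. Networks of depth $L=L(N)$ can satisfy
\[
S_A(\psi)\geq(1-o(1))\,|A|\log M
\]
uniformly over all $A$ with $|A|\leq N/2$ if and only if
\[
L(K-1)\geq(1-o(1))\,(N/2)^{1/d}.
\]
In particular, $O(N^{1/d})$ parameters suffice.
\end{corollary}

In 2D this is the parameter count of Ref.~\cite{levine}, which now yields the maximal entropy on all sub-systems at once. Furthermore, take $\eps=1/\log N$ and $L=\Theta(N^{1/d})$. All but $(\log N)^{O(1)}$ layers of our network are then copies of one fixed shift or of the identity. If repeated layers share their weights, the number of parameters is polylogarithmic in $N$.

\emph{Discussion.--}
To leading order, the entanglement capacity of a deep convolutional network of stride one depends on its architecture only through the receptive field. Weight sharing costs nothing at this order, and a constant width suffices. The capacity of any given partition can be computed by solving a bipartite matching problem.

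Several limitations remain. Condition~\eqref{eq:cond} excludes networks of bounded depth with growing kernels. The lower bound concerns the von Neumann entropy, and its proof does not extend to R\'enyi entropies of order above one. Constant width relies on exact arithmetic, since a channel stores $(\eps^{-1}\log R)^{O(1)}$ bits. The same construction works with that many binary channels instead. Finally, our weights are designed, and we make no claim about weights reached by training.

\appendix
\section{A. Matchings and the Upper Bound}

Call $Q\subseteq\Lambda$ an \emph{$R$-cover} if it contains an end of every pair $x\in A$, $y\in B$ with $\|x-y\|\leq R$. By K\"onig's theorem, the smallest $R$-cover has size $\nu_R(A)$. We need two geometric facts. The second adapts Kneser's argument for parallel sets~\cite{kneser}.

\begin{claim}\label{cl:geom}
For all $A\subseteq\Lambda$ and integers $1\leq R'\leq R$:
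\begin{enumerate}
\item[(i)] $\nu_R(A)\geq\min\{|A|,|B|,R^d\}$;
\item[(ii)] $\nu_{R'}(A)\geq(R'/R)^d\,\nu_R(A)$.
\end{enumerate}
\end{claim}

\emph{Proof.}
(i) Let $Q$ be a smallest $R$-cover, $X=A\setminus Q$ and $Y=B\setminus Q$. If $X$ or $Y$ is empty, we are done. Otherwise their distance exceeds $R$, so $R<n$. Slide a cube of $R^d$ sites inside $\Lambda$, by unit steps, from a position that meets $X$ to one that meets $Y$. The union of two consecutive positions has diameter at most $R$. Hence the first position that misses $X$ also misses $Y$, and it lies in $Q$.

(ii) Let $Q$ be a smallest $R'$-cover and $X=A\setminus Q$. We may assume $X\neq\emptyset$, since otherwise $Q$ is an $R$-cover. Let $X_j$ be the set of sites of $\Lambda$ whose distance from $X$ is between $1$ and $j$. Then $X_{R'}\subseteq Q$, and $Q\cup X_R$ is an $R$-cover of size at most $|Q|+|X_R|-|X_{R'}|$. It suffices to show that $|X_R|\leq(R/R')^d|X_{R'}|$.

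The number $|X_j|$ is the volume of the set of real points $y\in[\frac12,n+\frac12]^d$ with $\frac12<\mathrm{dist}(y,X)\leq j+\frac12$. Order $X$, and assign each point of this box to its first nearest site of $X$. Suppose $y$ is assigned to $x$, and $y'$ lies on the segment between them. If $\|y'-x'\|\leq\|y'-x\|$, the triangle inequality gives $\|y-x'\|\leq\|y-x\|$, and strict inequality is preserved. So $y'$ is also assigned to $x$, and the region of $x$ is star-shaped about $x$. Polar coordinates in each region give
\[
|X_j|=\int_{1/2}^{j+1/2}u^{d-1}g(u)\,du
\]
with $g$ non-increasing. Therefore $|X_j|/[(2j+1)^d-1]$ is non-increasing in $j$. The denominator is a polynomial of degree $d$ with non-negative coefficients, so it grows by a factor of at most $(R/R')^d$ between $j=R'$ and $j=R$.
\hfill$\square$

\emph{Proof} (of Claim~\ref{cl:upper}).
In both architectures, $\psi$ is a sum of at most $r$ products of factors, each factor depending on a set of sites of diameter at most $R$. Once the spins of a smallest $R$-cover are fixed, each factor depends only on $A$ or only on $B$. Summing over the values of these spins shows that the Schmidt rank is at most $rM^{\nu_R(A)}$. Thus
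\begin{equation}\label{eq:additive}
S_A(\psi)\leq\nu_R(A)\log M+\log r .
\end{equation}
This proves the claim if $\nu_R(A)\geq R^d$. Otherwise Claim~\ref{cl:geom}(i) gives $\nu_R(A)=\min\{|A|,|B|\}$, and $S_A\leq\nu_R(A)\log M$ holds for every state.
\hfill$\square$

\emph{Proof} (of Corollary~\ref{cor:cube}).
Choose coordinates so that $A=\{1,\ldots,\alpha\}^d$. The sites of $A$ with some coordinate $x_j\leq R$ or $x_j>\alpha-R$ form an $R$-cover of size $\alpha^d-(\alpha-2R)_+^d$. For each such site, take the first such $j$. Match $x$ to $x-Re_j$ if $x_j\leq R$, and to $x+Re_j$ otherwise. The partner has exactly one coordinate outside $\{1,\ldots,\alpha\}$, so it lies in $B$ and determines $x$. Hence $\nu_R(A)$ equals the size of this cover. Now apply Claim~\ref{cl:upper} and Theorem~\ref{thm:main}.
\hfill$\square$

\emph{Proof} (of Corollary~\ref{cor:page}).
Sufficiency follows from Theorem~\ref{thm:main} and Claim~\ref{cl:geom}(i). For necessity, let $A$ be a cube of side $\alpha=\lfloor(N/2)^{1/d}\rfloor$ in a corner of $\Lambda$. Suppose that $R\leq(1-\eta)\alpha$ along a subsequence, for some fixed $\eta>0$. Then
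\[
\nu_R(A)\leq\alpha^d-(\alpha-R)^d\leq(1-\eta^d)|A|,
\]
and Eq.~\eqref{eq:additive} rules out the required entropy.
\hfill$\square$

\section{B. A State That Carries Its Own Randomness}

In this section we define the state used in Theorem~\ref{thm:main}. The definition does not involve $A$.

\emph{Scales.} Let $m$ be the least even integer larger than $(6d+9)/\eps$. Let $R_*=\min\{R,n\}$, so that $\nu_{R_*}=\nu_R$. Set
\begin{gather*}
w=\lfloor R_*/m^5\rfloor,\qquad q=m^4w,\\
P=m^6w,\qquad\lambda=(m-2)q/2 .
\end{gather*}
We write $\poly$ for any quantity bounded by $(m\log R_*)^{C'}$, where $C'$ depends only on $d$ and $M$.

With $u=\min\{L,n\}$ we have $u\leq R_*\leq uK$. Condition~\eqref{eq:cond} gives $u\geq2^C$ and $m\log R_*=O(u^{1/C}\log u)$. By choosing $C$ large, we can therefore make $L$, $n$ and $R_*$ exceed any prescribed $\poly$. In particular we may assume $w\geq m$, which gives
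\begin{equation}\label{eq:scales}
mq\leq R_*\leq(m+1)q .
\end{equation}

\emph{Seeds and groups.} Let $I=\{0,\ldots,m^6-1\}^d$, ordered lexicographically. A \emph{seed} $\omega=(o,t_0,z,\phi)$ consists of:
\begin{itemize}
\item offsets $o\in\Z_P^d$ and $t_0\in\Z_F$, with $F$ defined below;
\item a shift $z_i\in\Z_w^d$ for each $i\in I$;
\item a table $\phi_{ii'}:\{0,\ldots,M-1\}^2\to\{\pm1\}$ for each $i<i'$ in $I$.
\end{itemize}
Residues are represented by their least non-negative values, and operations on vectors act entry-wise. The \emph{box} of $x\in\Z^d$ is $\lfloor(x+o)/P\rfloor$. Its \emph{address}, \emph{cell} and \emph{color} are, respectively,
\begin{gather*}
\xi(x)=(x+o)\bmod P,\qquad i(x)=\lfloor\xi(x)/w\rfloor,\\
\chi(x)=\left(\xi(x)+z_{i(x)}\right)\bmod w .
\end{gather*}
A \emph{group} consists of the sites of $\Lambda$ with a given box and a given color. Each cell of a box has exactly one point of each color, so the sites of a group lie in distinct cells.

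\emph{Writing the seed.} Fix a binary encoding, of length $\beta=\poly$, of the triples $(\xi,z,\phi)$, and let $F=m(\beta+2m)$. We may assume $n\geq4mF$. The \emph{position} of $x$ is $t(x)=(x_1+t_0)\bmod F$. Every row of $\Z^d$ in direction $e_1$ is thereby split into \emph{frames}, with positions $0,\ldots,F-1$. In each frame we pin the following spins:
\begin{itemize}
\item positions $0$ and $2m,3m,\ldots,F-m$ are pinned to $1$;
\item positions $1,\ldots,2m-1$ are pinned to $0$;
\item the first $\beta$ remaining positions are pinned to the encoding of $(\xi(x),z,\phi)$, where $x$ is the first site of the frame.
\end{itemize}
Fewer than $F/m+2m+\beta=2F/m$ positions are pinned. The other sites of $\Lambda$ are \emph{free}. They form a set $\Lambda_\omega$ that depends only on $t_0$. Let $\Omega_\omega$ be the set of configurations on $\Lambda$ that take the pinned values. We call $(\xi(x),t(x),z,\phi)$ the \emph{record} of $x$. It determines whether $x$ is pinned, and to which value.

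\begin{claim}\label{cl:decode}
If $s\in\Omega_\omega$, then any $2F$ consecutive spins of a row determine the records of their sites, in $\poly$ time. Together with their location they determine $\omega$. In particular, the sets $\Omega_\omega$ are disjoint.
\end{claim}

\emph{Proof.}
The gaps between the ones at positions $0,2m,3m,\ldots$ have length $m-1$, except for the first gap in each frame. Hence a one followed by $2m-1$ zeros occurs exactly at the starts of frames. The first occurrence in the window begins among its first $F$ sites, so that frame is wholly visible. It supplies the positions, one address, $z$ and $\phi$. The record of a site of known location then gives $o$ and $t_0$.
\hfill$\square$

\emph{The state.} A \emph{link} is a pair $(x,y)$ of free sites in the same group, with $i(x)<i(y)$ and $\|x-y\|\leq2\lambda$. For $s\in\Omega_\omega$ define
\begin{equation}\label{eq:state}
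\psi_\omega(s)=M^{-|\Lambda_\omega|/2}\prod_{\text{links }(x,y)}\phi_{i(x)i(y)}(s_x,s_y),
\end{equation}
and set $\psi_\omega(s)=0$ otherwise. The $\psi_\omega$ are unit vectors with disjoint supports. Our state is
\[
\Psi=\sum_\omega\psi_\omega .
\]

\section{C. Entanglement Across All Partitions}

In this section we fix an arbitrary $A\subseteq\Lambda$ and prove that
\begin{equation}\label{eq:goal}
S_A(\Psi)\geq\Big(1-\frac{6d+9}{m}\Big)\nu_R(A)\log M .
\end{equation}
We first replace a maximum matching by a graph with many more edges, so that enough of them survive the random grouping. Let $T=m^2w^d$. Call a pair $(x,y)\in A\times B$ \emph{admissible} if $w\leq\|x-y\|\leq2\lambda$.

\begin{claim}\label{cl:spread}
There is a set $H$ of admissible pairs, with every site in at most $T$ of them, such that
\[
|H|\geq\Big(1-\frac{5d+2}{m}\Big)T\,\nu_R(A).
\]
\end{claim}

\emph{Proof.}
Join a source to $A$, and $B$ to a sink, by arcs of capacity $T$. Give each admissible pair capacity one. The integral max-flow min-cut theorem yields a set $H$ of maximal degree at most $T$, and sets $X\subseteq A$ and $Y\subseteq B$, with
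\[
|H|=T|Q|+e.
\]
Here $Q=\Lambda\setminus(X\cup Y)$, and $e$ counts the admissible pairs in $X\times Y$. We construct a small cover from this cut.

Tile $\Lambda$ by rectangular boxes with sides in $[q,2q)$. Call a tile \emph{light} if it has fewer than $q^d/m$ sites of $X$ and fewer than $q^d/m$ sites of $Y$. Let $Q_1$ be the union of $Q$ and the light tiles. At least a fraction $1-2/m$ of each light tile lies in $Q$, so $|Q_1|\leq|Q|/(1-2/m)$. Let $Q_2$ be the set of sites that lie in at least $2T$ admissible pairs of $X\times Y$. Then $|Q_2|\leq e/T$.

We check that $Q_1\cup Q_2$ is an $R'$-cover for $R'=(m-4)q$. Let $x\in A\setminus Q_1$ and $y\in B\setminus Q_1$ be within distance $R'$. Then $x\in X$, $y\in Y$, and the tile of $y$ is not light. Every site of this tile is within $R'+2q=2\lambda$ of both $x$ and $y$. If the tile has at least $q^d/m$ sites of $Y$, then $x$ forms an admissible pair with at least
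\[
q^d/m-(2w)^d=(m^{4d-1}-2^d)\,w^d\geq2T
\]
of them, so $x\in Q_2$. Otherwise the tile has at least $q^d/m$ sites of $X$, and the same count gives $y\in Q_2$.

It follows that
\[
\nu_{R'}(A)\leq|Q_1|+|Q_2|\leq\frac{|H|}{(1-2/m)T}.
\]
By Claim~\ref{cl:geom}(ii) and Eq.~\eqref{eq:scales},
\[
\nu_{R'}(A)\geq\Big(\frac{m-4}{m+1}\Big)^d\nu_{R_*}(A)\geq\Big(1-\frac{5d}{m}\Big)\nu_R(A).
\]
The two inequalities give the claim.
\hfill$\square$

Next we bound the entropy produced by random signs. The purity calculation is standard for random phase states~\cite{nakata,zhou}. The resulting sum is estimated by the method used in Ref.~\cite{lz} for Kahn's bound on independent sets~\cite{kahn}. It rests on Finner's inequality~\cite{finner}: if $f_y\geq0$ are functions of a finite family of independent random variables, and each variable enters at most $D$ of the functions, then
\[
\E\prod_yf_y\leq\prod_y\left(\E f_y^D\right)^{1/D}.
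\]

\begin{claim}\label{cl:signs}
Consider a simple graph on a set of sites $G$, with an independent, uniformly random sign table $\phi_{xy}$ on each edge. Let $\varphi(s)=M^{-|G|/2}\prod_{xy}\phi_{xy}(s_x,s_y)$. If $H'$ is a set of edges between $A\cap G$ and $B\cap G$ with maximal degree at most $D$, then
\[
\E\,S_{A\cap G}(\varphi)\geq\frac{|H'|}{D}\Big(\log M-\frac1D\Big).
\]
\end{claim}

\emph{Proof.}
Let $\rho$ be the reduced state on $A\cap G$, and let $s,s'$ be independent uniform configurations. In the purity, edges within one side cancel, so $\tr\rho^2$ is the mean over $s,s'$ of
\[
\prod_{xy}\phi_{xy}(s_x,s_y)\phi_{xy}(s'_x,s_y)\phi_{xy}(s_x,s'_y)\phi_{xy}(s'_x,s'_y),
\]
where the product runs over crossing edges. Say that $x$ \emph{agrees} if $s_x=s'_x$. Sites agree independently with probability $1/M$. Averaged over its table, the factor of an edge is one if an end agrees, and zero otherwise. Hence $\E\,\tr\rho^2$ is at most the probability that every edge of $H'$ has an agreeing end.

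Consider the sites $y\in B$ with degree $d_y\geq1$ in $H'$. Put $f_y=1$ if all $H'$-neighbors of $y$ agree, and $f_y=1/M$ otherwise. Conditioning on the spins in $A$ shows that the above probability is $\E\prod_yf_y$. Since $2^{d_y-D}\leq d_y/D$ for integers $1\leq d_y\leq D$,
\begin{align*}
\E f_y^D&\leq M^{-d_y}+M^{-D}\\
&\leq M^{-d_y}(1+2^{d_y-D})\leq M^{-d_y}\exp(d_y/D).
\end{align*}
Finner's inequality and $\sum_yd_y=|H'|$ now give
\[
\E\,\tr\rho^2\leq\exp\Big[-\frac{|H'|}{D}\Big(\log M-\frac1D\Big)\Big].
\]
The claim follows from $S(\rho)\geq-\log\tr\rho^2$ and Jensen's inequality.
\hfill$\square$

\emph{Proof} [of Eq.~\eqref{eq:goal}].
Take $H$ from Claim~\ref{cl:spread}. Since $n\geq4mF$, a row contains $2m$ disjoint windows of $2F$ consecutive sites. Each edge of $H$ touches at most two of them. Hence some window $U$ is touched by at most $|H|/m$ edges.

\emph{Step 1: reading the seed.} Measure the spins of $U$, one at a time, in the standard basis. Measuring a site of $B$ writes the reduced state on $A$ as a mixture of the conditional states. By concavity, this cannot increase the average entanglement entropy. The same holds for a site of $A$, because $S_A=S_B$ for pure states.

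By Claim~\ref{cl:decode} the outcome determines $\omega$, which is uniformly distributed because the $\psi_\omega$ have equal norms. After the measurement, the pinned sites and the sites of $U$ are in basis states. Links that touch $U$ have become single-site signs, which do not affect entanglement. What remains is a tensor product over the groups, so
\begin{equation}\label{eq:average}
S_A(\Psi)\geq\E_\omega\sum_GS_{A\cap G}(\varphi_G).
\end{equation}
Here $G$ is the set of free sites of a group that lie outside $U$, and $\varphi_G$ is the sign state defined by the links inside $G$.

\emph{Step 2: the offsets.} Let $H_1$ consist of the edges of $H$ whose two ends are free, outside $U$, and in the same box. It depends only on $o$ and $t_0$. An edge has a pinned end with probability at most $4/m$. Its ends lie in different boxes with probability at most $2d\lambda/P\leq d/m$. Thus
\begin{equation}\label{eq:h1}
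\E|H_1|\geq\Big(1-\frac{d+5}{m}\Big)|H| .
\end{equation}

\emph{Step 3: the shifts.} Fix $o$ and $t_0$. Let $H_2$ consist of the edges of $H_1$ whose ends have the same color. These edges are links. The ends of an edge of $H_1$ are at distance at least $w$, so they lie in different cells. The edge is therefore kept with probability $p=w^{-d}$.

Let $d_x$ and $\Delta_x$ be the degrees of $x$ in $H_1$ and $H_2$. Given $z_{i(x)}$, each other cell of the box contributes zero or one to $\Delta_x$. These contributions are independent, and their laws do not depend on $z_{i(x)}$. Hence
\[
\mathrm{Var}\,\Delta_x\leq\E\Delta_x=pd_x\leq pT=m^2 .
\]
Put $D=m^2+m$. Applying $(u-m)_+\leq u^2/(4m)$ to $u=\Delta_x-\E\Delta_x$ gives
\[
\E(\Delta_x-D)_+\leq pd_x/(4m).
\]
At each site $x$, mark $(\Delta_x-D)_+$ edges of $H_2$, and delete all marked edges. This leaves a graph $H_3$ of maximal degree at most $D$. Since $\sum_xd_x=2|H_1|$,
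\begin{equation}\label{eq:h3}
\E_z|H_3|\geq\Big(1-\frac1{2m}\Big)p\,|H_1| .
\end{equation}

\emph{Step 4: the tables.} Fix $o$, $t_0$ and $z$, and with them $H_3$. The sites of a group lie in distinct cells, so its links use distinct, independent tables. Apply Claim~\ref{cl:signs} to each term of Eq.~\eqref{eq:average}, with $H'$ the part of $H_3$ inside $G$. By linearity of expectation,
\[
S_A(\Psi)\geq\frac{\E|H_3|}{D}\Big(\log M-\frac1D\Big).
\]
We have $p/D\geq(1-1/m)/T$ and $1/D\leq(\log M)/(2m)$. Combine these with Eqs.~\eqref{eq:h1} and \eqref{eq:h3} and with Claim~\ref{cl:spread}. The relative losses add up to at most
\[
\frac1m\Big[1+\frac12+(d+5)+\frac12+(5d+2)\Big]=\frac{6d+9}{m},
\]
which proves Eq.~\eqref{eq:goal}.
\hfill$\square$

\section{D. Realization by a Convolutional Network}

It remains to compute $\Psi$ with $L$ layers of constant width. We first describe a simple parallel machine that both architectures can simulate.

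Each site has a memory of $\mu$ bits. Initially it holds the one-hot encoding of the spin, followed by zeros. All sites execute the same sequence of instructions, of two kinds.
\begin{itemize}
\item A \emph{gate} overwrites a specified bit with the NAND of two specified bits.
\item A \emph{fetch of length $\tau$} specifies a direction $\delta\in\{-1,0,1\}^d$ for each bit. That bit is replaced at $x$ by its value at $x+\tau\delta$, or by zero if $x+\tau\delta\notin\Lambda$.
\end{itemize}
The simulation uses standard bit extraction for the CNN. For the CAC it stores a bit string as a root of unity, an encoding also used in Ref.~\cite{wang}.

\begin{claim}\label{cl:machine}
There is a width $r_0=O(3^d)$ at which both architectures can load the initial memory in one layer, read a bit or execute a gate in $O(\mu^2)$ layers, and execute a fetch of length $\tau$ in $\lceil\tau/k\rceil+O(\mu^2)$ layers.
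\end{claim}

\emph{Proof.}
A \emph{register} holds an integer $Z=\sum_{j<\mu}2^jZ_j$, with bits $Z_j$. We first implement three operations, each with a constant number of working channels:
\begin{enumerate}
\item[(a)] add $\pm2^j\gamma$ to a register, where $\gamma\in\{0,1\}$ is held in a channel;
\item[(b)] add two registers;
\item[(c)] scan a register, producing its bits one after another in a channel.
\end{enumerate}

In the CNN, a register is one channel with value $Z$. A layer performs any affine operation with a non-negative result, which gives (a) and (b). To scan, work on a copy, from the highest bit down. Once the bits above $j$ have been subtracted,
\[
Z_j=\mathrm{ReLU}(Z-2^j+1)-\mathrm{ReLU}(Z-2^j).
\]

In the CAC, an output channel ignores an offset $v$ if its weights there are zero and its bias is one. A layer can thus copy, shift and take affine combinations. Multiplying two channels $f,g$ at the same site takes three layers, since each offset supplies only one factor. The first layer writes $g^\pm_x=g_{x\mp e_1}$ and $\iota_x=1$ at all $x\in\Lambda$. The second forms
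\[
f_x\,g^+_{x+e_1}\qquad\text{and}\qquad f_x\,g^-_{x-e_1}\,(1-\iota_{x+e_1}).
\]
Because of the padding, these equal $f_xg_x$ and $0$ if $x+e_1\in\Lambda$, and $0$ and $f_xg_x$ otherwise. The third layer adds them. Complex arithmetic at a site therefore costs $O(1)$ layers per operation.

A CAC register consists of the real and imaginary parts of $\zeta-1$, where $\zeta=\theta^Z$ and $\theta=\exp(2\pi\mathrm{i}/2^\mu)$. Operation (a) multiplies $\zeta$ by $1+\gamma(\theta^{\pm2^j}-1)$, and (b) multiplies two values of $\zeta$. To scan, work on a copy, from the lowest bit up. Once the bits below $j$ have been subtracted,
\[
Z_j=\tfrac12\big(1-\zeta^{\,2^{\mu-1-j}}\big),
\]
which requires fewer than $\mu$ squarings.

In both architectures the initial register is a linear function of the one-hot input. A bit is read by a scan. For a gate, a scan extracts the two inputs and the old target bit, and (a) replaces the target by the NAND of the inputs.

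For a fetch, a scan distributes the bits among $3^d$ registers, one per direction, keeping their binary places. Each of the next $\lceil\tau/k\rceil$ layers shifts all these registers in their own directions, by $k$ sites, or by the remainder in the last layer. In both encodings the padding represents $Z=0$. A straight path between two sites of $\Lambda$ stays in $\Lambda$, so the register of direction $\delta$ at $x$ ends with the content from $x+\tau\delta$, or with zero if that site does not exist. Finally, (b) merges the registers.
\hfill$\square$

\emph{Proof} (of Theorem~\ref{thm:main}).
We give a program for $\Psi$. Any computation at a site that takes $\poly$ time can be carried out by $\poly$ gates, so a memory of $\mu=\poly$ bits will suffice. A fetched spin whose encoding is all zeros signals a point outside $\Lambda$.

\emph{Step 1: decoding.} Using $2F$ fetches of length one, each site collects the spins within distance $2F$ in its row. It selects the leftmost window of $2F$ sites of $\Lambda$ that contains it, and computes a candidate for its own record as in Claim~\ref{cl:decode}. If decoding fails, it uses a fixed valid record.

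\emph{Step 2: checking.} With one more fetch, $x$ obtains the candidates of its neighbors $x+e_j\in\Lambda$. Each should equal its own candidate with the address advanced by $e_j$ and, if $j=1$, the position advanced by one. The site raises a flag if this fails, or if its candidate pins it to a value other than $s_x$.

If $s\in\Omega_\omega$, all candidates are the records of $\omega$, and no flag is raised. Conversely, suppose no flag is raised. The candidate at one site defines a seed $\omega$. Since $\Lambda$ is connected, all candidates are records of $\omega$, and then $s\in\Omega_\omega$. A flag will make the amplitude vanish, so in Steps 3 and 4 we need only follow the case $s\in\Omega_\omega$.

\emph{Step 3: transport.} If $(y,y')$ is a link, then $v=y'-y$ is congruent to $z_{i(y)}-z_{i(y')}$ modulo $w$. Hence $v$ lies in the set $V$ of vectors of norm at most $2\lambda$ that are congruent to some $z_i-z_{i'}$. As $2\lambda\leq m^5w$,
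\[
|V|\leq m^{12d}(2m^5+1)^d .
\]
Every site computes from $z$ the same list of the elements of $V$, without repetitions. We assign the link to the site $x=y+\lfloor v/2\rfloor\in\Lambda$. So $x$ needs the spins at $x+u$ for $u=-\lfloor v/2\rfloor$ and $u=\lceil v/2\rceil$, $v\in V$. All these offsets satisfy $\|u\|\leq\lambda$. We reserve a memory slot for each of them, according to its place in the list, and initialize every slot with the spin of the site itself.

Let $J=\lfloor\log_2\lambda\rfloor+1$. Set $\tau_j=2^{j-1}$ for $1\leq j<J$, and $\tau_J=\lambda-2^{J-1}+1$. These lengths add up to $\lambda$, and every integer in $[0,\lambda]$ is the sum of a subset of them. A fixed rule therefore writes each offset as
\[
u=\sum_{j=1}^J\tau_j\,\delta_j(u),\qquad\delta_j(u)\in\{-1,0,1\}^d,
\]
where each non-zero coordinate of $\delta_j(u)$ has the sign of the same coordinate of $u$.

In round $j$, each slot is copied $3^d$ times, and one fetch of length $\tau_j$ moves the copies in the $3^d$ directions. Gates then retain the copy of direction $\delta_j(u)$. The instructions do not depend on the seed, and all sites retain the same direction. The resulting path between $x$ and $x+u$ is monotone in every coordinate, so it stays in $\Lambda$ whenever $x+u\in\Lambda$. After $J$ rounds, the slot thus holds $s_{x+u}$, or zeros if $x+u\notin\Lambda$.

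\emph{Step 4: output.} For each $v\in V$, the site $x$ now knows whether $x-\lfloor v/2\rfloor$ and $x+\lceil v/2\rceil$ lie in $\Lambda$, and if so it knows their spins. Its own record determines their positions, cells and colors, and whether they share a box. It can therefore decide whether they form a link, in this order, and evaluate the table. Every link is evaluated exactly once.

Each site ends with three bits. The bit $\kappa_x$ is its flag, $\gamma_x$ indicates that it is free, and $(-1)^{\sigma_x}$ is the product of the signs it evaluated. By Step 2 and Eq.~\eqref{eq:state}, for every configuration $s$,
\[
\Psi(s)=\prod_{x\in\Lambda}(1-\kappa_x)(1-2\sigma_x)\big[1+(M^{-1/2}-1)\gamma_x\big].
\]
The CAC computes the factor of $x$ in one channel and pools that channel. It represents $\Psi$ exactly.

The CNN holds $\kappa_x$, $\sigma_x$ and $\gamma_x$ in three channels, with output weights $-\Gamma$, $\pi\mathrm{i}$ and $-\frac12\log M$. Its state tends to $\Psi$ as $\Gamma\to\infty$.

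\emph{Step 5: depth and conclusion.} The program has $\poly$ instructions. Apart from fetches of length one, its fetch lengths add up to $\lambda$. By Claim~\ref{cl:machine}, Eq.~\eqref{eq:scales} and $R=2kL$, the number of layers is at most
\[
\frac\lambda k+\poly=\frac{2\lambda}{R}L+\poly\leq\Big(1-\frac2m\Big)L+\poly .
\]
This is at most $L$ once $C$ is large enough. Any remaining layers are set to the identity, and any additional channels are left unused.

Since $(6d+9)/m<\eps$, Eq.~\eqref{eq:goal} proves the theorem for the CAC. For the CNN, there is nothing to prove when $\nu_R(A)=0$. For each of the finitely many other sets $A$, the state $\Psi$ satisfies the required inequality strictly. By continuity of the entropy, one sufficiently large finite $\Gamma$ serves for all of them.
\hfill$\square$

\end{document}
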